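# A short proof of the asymptotic expansion of log-BDeu

Claude

*Autonomous unpublished manuscript*

## Abstract

Ueno (2011) expanded the logarithm of the Bayesian Dirichlet equivalence uniform (BDeu) score into a log-posterior and a penalty whose form changes when the hyperparameters fall below one. This paper obtains both forms from one telescoping sum. The only analytic input is the convexity of $1/t$; no approximation of the gamma function is imported. The proof bounds the remainder on both sides for every sample size and every equivalent sample size. It therefore also determines exactly when the expansion is valid.

## 1 Introduction

The structure of a Bayesian network is commonly learned by maximizing a marginal likelihood under a Dirichlet prior. The usual choice is the BDeu score (Buntine, 1991; Heckerman *et al.*, 1995), whose one free parameter is the equivalent sample size (ESS).

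Steck and Jaakkola (2002) showed that extreme values of ESS can drive the learned graph toward being empty or complete. Silander, Kontkanen and Myllymäki (2007) found strong sensitivity at moderate values too.

Ueno (2010) addressed this behavior by writing log-BDeu as a log-posterior minus a penalty. Ueno (2011) extended the expansion to hyperparameters below one, where the penalty involves the square of the hyperparameter. That derivation divides the score into a prior term and a likelihood term and treats them in three theorems. It uses the Stirling series, an expansion of $1/\Gamma$ at zero, and three applications of Jensen's inequality.

This paper works with the score as a ratio of finite products. One lemma estimates such a product regardless of the size of its first factor. Substitution gives a single formula for all values of ESS, and Ueno's two expansions are read off from it.

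## 2 Learning Bayesian networks

Consider a structure $g$ on discrete variables $x_1,\dots,x_N$, where $x_i$ has $r_i$ states and its parents have $q_i$ configurations. In a dataset $\mathbf X$ of size $n$, let $n_{ijk}$ count the cases with $x_i=k$ and parent configuration $j$. BDeu with ESS $\alpha>0$ uses the hyperparameters $\alpha_{ijk}=\alpha/(r_iq_i)$. Omitting the index $k$ denotes summation over it. Logarithms are natural.

Write $(a)_m=a(a+1)\cdots(a+m-1)=\Gamma(a+m)/\Gamma(a)$, with $(a)_0=1$. The score is

$$
p(\mathbf X\mid g,\alpha)=\prod_{i=1}^N\prod_{j=1}^{q_i}\frac{\prod_{k=1}^{r_i}(\alpha_{ijk})_{n_{ijk}}}{(\alpha_{ij})_{n_{ij}}}. \tag{1}
$$

In Ueno's notation, the parameter estimates and the log-posterior term are

$$
\hat\theta_{ijk}=\frac{\alpha_{ijk}+n_{ijk}}{\alpha_{ij}+n_{ij}},
\qquad
\log p(\widehat\Theta\mid\mathbf X,g,\alpha)=\sum_{i,j,k}(\alpha_{ijk}+n_{ijk})\log\hat\theta_{ijk}.
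$$

## 3 Previous works

The result to be proved is Corollary 2 of Ueno (2011), which combines Theorems 2–4 of that paper. We state it with the meaning of the remainder made explicit.

**Theorem 1** (Ueno, 2011). *Fix $g$ and $\delta>0$, and suppose that every $\hat\theta_{ijk}\ge\delta$. If $\alpha\ge r_iq_i$ for all $i$, then*

$$
\log p(\mathbf X\mid g,\alpha)=\alpha\sum_i\log r_i+\log p(\widehat\Theta\mid\mathbf X,g,\alpha)
-\frac12\sum_{i,j,k}\frac{r_i-1}{r_i}\log\Bigl(1+\frac{n_{ijk}}{\alpha_{ijk}}\Bigr)+O(1). \tag{2}
$$

*If $\alpha<r_iq_i$ for all $i$ and every $n_{ijk}\ge1$, then*

$$
\log p(\mathbf X\mid g,\alpha)=\log p(\widehat\Theta\mid\mathbf X,g,\alpha)
-\frac12\sum_{i,j,k}\frac{r_i-1}{r_i}\log\frac{n_{ijk}}{2\pi\alpha_{ijk}^2}+O(1). \tag{3}
$$

*The implied constants depend only on $g$ and $\delta$, and not on $\alpha$, $n$ or $\mathbf X$.*

The original statement asks only that $n$ be sufficiently large, but the conditions written here lose nothing. Positive counts are needed for (3) to be defined. The lower bound on $\hat\theta_{ijk}$ is implicit in Ueno's proof, which treats each $\alpha_{ijk}+n_{ijk}$ as being of order $\alpha+n$. Corollary 1 below shows that this bound is also necessary.

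Both conditions hold for large independent samples from a strictly positive distribution. By the strong law of large numbers, there is a $\delta$ with $0<\delta\le\min_i1/r_i$ such that, almost surely, all $n_{ijk}\ge\delta n$ once $n$ is large. Since $\alpha_{ijk}\ge\delta\alpha_{ij}$, we then have $\hat\theta_{ijk}\ge\delta$ for every $\alpha$ at once.

Uniformity in $\alpha$ is the substance of the theorem, because for fixed $\alpha$ the difference between (2) and (3) disappears into the remainder. The fixed-$\alpha$ expansion follows quickly from Stirling's formula, as in Zhang, Wang and Gu (2026, Lemma S.5). To vary $\alpha$ by that route, one needs Stirling's formula for real arguments and a separate treatment of arguments near zero. Scutari (2018) reviews Ueno's analysis in this two-case form. Hutter (2013, Proposition 1) obtains finite-sample bounds for a related model by inserting bounds on the gamma function, one side of which requires a prior mass of at least one.

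Two classical ideas are borrowed below. The first is to bound one-step errors by a telescoping sequence, as in Robbins's (1955) proof of Stirling's formula. The second is to shift the argument of the square root in that formula so that it remains accurate near zero, as in Gosper (1978) and Batir (2008). Lemma 1 is a crude relative of those estimates, and we claim no novelty for it as a bound. Its advantage is that a shift by one reduces the entire proof to one chain of inequalities.

## 4 Asymptotic analysis of BDeu

Sections 4.1 and 4.2 contain the complete proof of Theorem 1. For $x>0$, put

$$
h(x)=\log\frac{x^2}{x+1},\qquad f(x)=x\log x-x-\tfrac12h(x).
$$

The function $h$ is close to $\log x$ for large $x$ and to $\log x^2$ for small $x$, which accounts for the two penalties. Because $xh'(x)=2-x/(x+1)$ lies between 1 and 2,

$$
\log\frac yx\le h(y)-h(x)\le2\log\frac yx\qquad(0<x\le y). \tag{4}
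$$

### 4.1 Analysis of a single product

**Lemma 1.** *For every $a>0$ and every integer $m\ge0$,*

$$
\log(a)_m=f(a+m)-f(a)+\varepsilon,\qquad 0\le\varepsilon\le1 .
$$

*Proof.* The midpoint and trapezoid rules for the convex function $1/t$ on $[x,x+1]$ give

$$
\frac{2}{2x+1}\le\log\Bigl(1+\frac1x\Bigr)\le\frac12\Bigl(\frac1x+\frac1{x+1}\Bigr).
$$

Using this at $x+1$ and at $x$, we obtain

$$
\frac1{2x+3}\le
\underbrace{\frac12\log\Bigl(1+\frac1{x+1}\Bigr)}_{u}
\le\frac1{2x+2}\le
\underbrace{1-x\log\Bigl(1+\frac1x\Bigr)}_{v}
\le\frac1{2x+1}.
$$

Since $f(x)=(x-1)\log x-x+\frac12\log(x+1)$, we have $f(x+1)-f(x)=\log x+u-v$. Hence

$$
0\le\log x-\bigl[f(x+1)-f(x)\bigr]\le\frac1{2x+1}-\frac1{2x+3}.
$$

Sum over $x=a,a+1,\dots,a+m-1$. The right side telescopes to at most $1/(2a+1)<1$. □

### 4.2 Analysis of BDeu

The remainder is controlled by the number of cells and by a measure of skewness:

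$$
K=\sum_iq_ir_i,\qquad D=\sum_{i,j,k}\frac1{r_i}\log\frac1{\hat\theta_{ijk}}.
$$

**Theorem 2.** *For every $\alpha>0$ and every dataset,*

$$
\begin{aligned}
\log p(\mathbf X\mid g,\alpha)={}&\alpha\sum_i\log r_i+\log p(\widehat\Theta\mid\mathbf X,g,\alpha)\\
&-\frac12\sum_{i,j,k}\frac{r_i-1}{r_i}\bigl[h(\alpha_{ijk}+n_{ijk})-h(\alpha_{ijk})\bigr]+R,
\end{aligned}\tag{5}
$$

*where $\frac12D-K\le R\le D+K$.*

*Proof.* Fix $(i,j)$ and write $r=r_i$, $a=\alpha_{ijk}$, $b_k=a+n_{ijk}$ and $b=\sum_kb_k$. By Lemma 1, the logarithm of the corresponding factor of (1) is

$$
\sum_k\bigl[f(b_k)-f(a)\bigr]-\bigl[f(b)-f(ra)\bigr]+E,\qquad -1\le E\le r .
$$

The linear parts of $f$ cancel, and the expression becomes

$$
\begin{aligned}
&ra\log r+\sum_kb_k\log\frac{b_k}{b}-\frac{r-1}{2r}\sum_k\bigl[h(b_k)-h(a)\bigr]\\
&\qquad+\frac1{2r}\sum_k\bigl[h(b)-h(b_k)\bigr]-\frac12\bigl[h(ra)-h(a)\bigr]+E .
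\end{aligned}
$$

The first line, summed over $(i,j)$, gives the explicit terms of (5). For the second line, put $d=\frac1r\sum_k\log(b/b_k)$. By (4), its three terms lie in $[d/2,d]$, $[-\log r,0]$ and $[-1,r]$, respectively. Because $1+\log r\le r$, their sum lies in $[d/2-r,\ d+r]$. Summing over $(i,j)$ gives the bounds on $R$. □

Theorem 1 now follows by rewriting the bracket in (5).

**Corollary 1.** *Let $C=\sum_iq_ir_i(3+\log r_i)$. In either case of Theorem 1, with no assumption on $\hat\theta_{ijk}$, the term denoted $O(1)$ lies between $\frac12D-C$ and $D+C$. Consequently, for fixed $g$, it stays bounded if and only if the estimates $\hat\theta_{ijk}$ stay bounded away from zero. In particular, Theorem 1 holds.*

*Proof.* For one cell, write $a=\alpha_{ijk}$, $m=n_{ijk}$ and $c=a+m$. If $a\ge1$, use

$$
h(c)-h(a)=\log\Bigl(1+\frac ma\Bigr)+\log\frac{1+1/a}{1+1/c},
$$

where the argument of the last logarithm lies in $[1,2]$. If $a<1\le m$, use

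$$
h(c)-h(a)=\log\frac m{2\pi a^2}+\log\Bigl(2\pi(a+1)\cdot\frac cm\cdot\frac c{c+1}\Bigr),
$$

where it lies in $[\pi,8\pi]$. In both cases the last logarithm lies in $[0,4]$, so absorbing these terms lowers $R$ by at most $2K$. For (3) we also absorb $\alpha\sum_i\log r_i$, which then lies between $0$ and $\sum_iq_ir_i\log r_i$. This proves the bounds.

Finally, the summands of $D$ are nonnegative, so $D$ is bounded exactly when every $\log(1/\hat\theta_{ijk})$ is. □

Omitting the factor $c/m$ gives Ueno's variant of (3), which has $\alpha_{ijk}+n_{ijk}$ in the numerator. Formula (5) also covers empty cells, and networks in which some hyperparameters are above one and others below.

### 4.3 Analysis of prior and likelihood terms

The proof above did not need separate expansions of the prior and likelihood terms, but the same lemma recovers them. On $(0,1]$, the function

$$
\log\Gamma(x)-f(x)=\log\Gamma(x+1)-x\log x+x-\tfrac12\log(x+1)
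$$

is bounded. By Lemma 1, it changes by at most one when a positive integer is added to $x$. Thus $\log\Gamma=f+O(1)$ on all of $(0,\infty)$. In the notation of the proof of Theorem 2, and using (4) for $h(ra)-h(a)$, the two terms for a pair $(i,j)$ are

$$
\log\Gamma(ra)-r\log\Gamma(a)=ra\log r+\frac{r-1}2h(a)+O(1), \tag{6}
$$

$$
\sum_k\log\Gamma(b_k)-\log\Gamma(b)=\sum_kb_k\log\frac{b_k}b-\frac12\sum_kh(b_k)+\frac12h(b)+O(1), \tag{7}
$$

with constants depending only on $r$.

Now $h(x)$ is within $\log2$ of $\log\min(x,x^2)$. Therefore (6) is $(r-1)\log a+O(1)$ for $a<1$, and $ra\log r+\frac{r-1}2\log a+O(1)$ for $a\ge1$. Summed over $(i,j)$, these are Theorems 2 and 3 of Ueno (2011).

If every $b_k\ge\max(1,\delta b)$, then (4) shows that the $h$-terms in (7) equal $-\frac{r-1}{2r}\sum_k\log b_k+O(1)$. This is Theorem 4 of that paper. For arbitrary data, $h(b_k)\le h(b)\le\log(\alpha+n)$, so those terms are at least $-\frac{r-1}2\log(\alpha+n)$. Up to an additive constant, this is the lower bound that defines Ueno's NIP-BIC score.

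## 5 Examples

Take a network consisting of one binary variable.

First let $\alpha=2$, with counts $(n,0)$. The score is exactly $1/(n+1)$, whereas the explicit terms of (2) sum to

$$
2\log2+(n+1)\log\frac{n+1}{n+2}-\log(n+2)-\frac14\log(n+1)=-\frac54\log n+O(1).
$$

The remainder is $\frac14\log n+O(1)=\frac12D+O(1)$. A large $n$ alone is therefore insufficient for (2). By Corollary 1, it is not even sufficient that all counts tend to infinity, as the counts $(m^2,m)$ show.

Next take counts $(1,0)$ and let $\alpha\to0$. The score is $1/2$, and the explicit terms of (5) sum to $-\frac12\log(1/\alpha)+O(1)$. Here $R=D+O(1)$. Together, the examples show that neither coefficient of $D$ in Theorem 2 can be improved.

## 6 Conclusions

Both of Ueno's expansions of log-BDeu follow from one telescoping estimate for a finite product. The change from $\alpha_{ijk}$ to $\alpha_{ijk}^2$ in the penalty reflects the behavior of the single function $x^2/(x+1)$ at infinity and at zero. For a fixed structure, the remainder is bounded uniformly in ESS precisely when the estimated conditional probabilities stay away from zero.
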